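# Recovering the pattern of the penalized risk minimizer for arbitrary dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a prediction problem with unknown distribution $P$, a convex loss $\ell$ and a dictionary $h_1,\dots,h_N$ of functions bounded by 1. Write $f_\lambda=\sum_j\lambda_jh_j$ and

$$\lambda^\varepsilon:=\operatorname*{argmin}_{\lambda\in\mathbb R^N}\big[\mathbb E\,\ell(Y,f_\lambda(X))+\varepsilon\|\lambda\|_{\ell_p}^p\big].$$

We ask when the coefficients of $\lambda^\varepsilon$ can be recovered with small relative error from $n\le N$ observations. Suppose that the loss is analytic and locally strongly convex, that $\|\lambda^\varepsilon\|_{\ell_p}$ is bounded by a known constant, and that $1/(p-1)$ is an odd integer not smaller than $\log N$. We assume no further sparsity and nothing about correlations in the dictionary. If

$$\delta:=\frac1{(p-1)\varepsilon}\sqrt{\frac{\log N}{n}}$$

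is small, then all coefficients above a fixed negative power of $N$ can be estimated simultaneously with relative error $O(\delta)$. The estimator solves the empirical stationarity equations with random *complex* weights on the observations. It can be computed in polynomial time, and its bias is exponentially small.

For the quadratic loss we prove three converse results. The rate $\delta$ is minimax optimal. Penalized empirical risk minimization itself can fail for $\varepsilon\le n^{-2/5}$ although $\delta\to0$. Finally, linear functionals of $f_{\lambda^\varepsilon}$, which our method estimates at rate $n^{-1/2}$, cannot be estimated faster than $(n\varepsilon)^{-1/2}/\log n$ when $p=1$ and $n^{-1/2}\le\varepsilon\le c/\log^2n$.

*MSC:* 62J07; 62C20; 60G44

*Keywords:* Penalized risk; $\ell_p$-penalty; Sparsity pattern; Bias reduction; Martingales; Minimax bounds

## 1. Introduction

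Let $Z=(X,Y)$ take values in $S\times T$. Denote its distribution by $P$ and that of $X$ by $\Pi$. We observe i.i.d. copies $Z_1,\dots,Z_n$, with empirical distribution $P_n$. A dictionary $h=(h_1,\dots,h_N):S\to[-1,1]^N$ is given, together with a loss $\ell:T\times\mathbb R\to\mathbb R_+$ that is convex in its second variable. With $(\ell\bullet f)(x,y):=\ell(y,f(x))$, the true and the empirical penalized solutions are

$$\lambda^\varepsilon:=\operatorname*{argmin}_{\lambda}\big[P(\ell\bullet f_\lambda)+\varepsilon\|\lambda\|_{\ell_p}^p\big],\qquad \hat\lambda^\varepsilon:=\operatorname*{argmin}_{\lambda}\big[P_n(\ell\bullet f_\lambda)+\varepsilon\|\lambda\|_{\ell_p}^p\big].$$

In a large, correlated dictionary, the unpenalized minimizer $\lambda^0$ need not be identifiable. For $p>1$, however, $\lambda^\varepsilon$ is always unique, and its coefficients say which functions of the dictionary matter at the level $\varepsilon$.

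Koltchinskii [6] proposed to study the estimation of $\lambda^\varepsilon$ separately from the approximation of $\lambda^0$ by $\lambda^\varepsilon$. He showed that, for $p-1\asymp1/\log N$, the first problem needs very little from the dictionary, provided that $\lambda^\varepsilon$ is approximately sparse. Sparsity is measured by

$$\gamma_d(\lambda):=\min_{\#J=d}\sum_{j\notin J}|\lambda_j|.$$

His most precise comparison of the two solutions is [6, Corollary 5]. It states that all non-negligible coefficients of $\hat\lambda^\varepsilon$ and $\lambda^\varepsilon$ agree up to a factor close to 1 if, for some $d$,

$$\varepsilon\gtrsim\frac1{p-1}\bigg[\sqrt{\frac{d+\log N}n}\vee\gamma_d(\lambda^\varepsilon)^{1/2}\Big(\frac{d+\log N}n\Big)^{1/4}\bigg].\tag{1.1}$$

If only the norm of $\lambda^\varepsilon$ is known to be bounded, (1.1) requires $\varepsilon\gtrsim n^{-1/4}$. The values of $\varepsilon$ used for prediction are close to $n^{-1/2}$. Koltchinskii also asked whether taking $p>1$ has a real advantage over the LASSO, $p=1$, or only helps the proofs.

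We show that, under the assumptions of Section 2.1, the pattern of $\lambda^\varepsilon$ can be recovered as soon as

$$\varepsilon\gg\frac1{p-1}\sqrt{\frac{\log N}n},\tag{1.2}$$

and that in general this condition is necessary. Neither the sparsity function nor any characteristic of the dictionary appears in (1.2).

This cannot be proved by a better analysis of $\hat\lambda^\varepsilon$. Small biases of many coefficients of $\hat\lambda^\varepsilon$ can add up and produce a large spurious coefficient. We remove these biases by solving the stationarity equations over $\mathbb C$.

Section 2 describes the estimator and the results. Section 3 contains deterministic bounds for the complex equations, and Section 4 the martingale argument on which the method rests. Upper bounds are proved in Section 5 and lower bounds in Section 6. A bound on an empirical process is given in the Appendix.

## 2. The estimator and a discussion of the main results

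### 2.1. Assumptions

The following assumptions are in force in Sections 3–5 and in the Appendix. Derivatives of $\ell$ refer to its second variable.

**(A1)** $N\ge n\ge3$, and $k:=1/(p-1)$ is an odd integer with $k\ge\log N$.

**(A2)** $\|\lambda^\varepsilon\|_{\ell_p}\le R$ for a known $R\ge1$.

**(A3)** $\sup_y\ell(y,0)<\infty$. The functions $\ell'(y,\cdot)$ extend holomorphically to $\{|\mathrm{Re}\,v|<6R+1,\ |\mathrm{Im}\,v|<1\}$ and are bounded there uniformly in $y$. For some $\tau>0$, $\ell''(y,v)\ge2\tau$ for all $y$ and all real $|v|\le6R$.

One can always arrange $N\ge n$ by adding zero functions to the dictionary. The norm $\|\lambda^\varepsilon\|_{\ell_p}$ is nonincreasing in $\varepsilon$ [6, Section 3], so (A2) holds if $\|\lambda^0\|_{\ell_1}\le R$. Assumption (A3) covers the quadratic loss with a bounded response, and the logit and exponential losses in binary classification. The model need not be correctly specified.

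By Cauchy's estimates, $|\ell'|$, $|\ell''|$ and $|\ell'''|$ are bounded by some $K\ge1$ on $\{|\mathrm{Re}\,v|\le6R,\ |\mathrm{Im}\,v|\le1/2\}$. Put

$$r:=\frac{e^{-7}}2\wedge\frac{\tau}{17RK},\qquad\kappa:=1\vee\frac k\varepsilon .$$

The letters $c,C,D$ denote positive constants depending only on $\ell$ and $R$. The values of $c$ and $C$ may change from line to line. We write $\|f\|$ for the norm in $L_2(\Pi)$.

### 2.2. Complex weights

For $u\in\mathbb C^N$, let $\lambda(u):=(u_1^k,\dots,u_N^k)$. For a complex measure $Q$ on $S\times T$, let

$$\Psi(u,Q):=p\varepsilon u+Q\big((\ell'\bullet f_{\lambda(u)})\,h\big)\in\mathbb C^N .$$

Let $u^\varepsilon$ be the real vector with $\lambda(u^\varepsilon)=\lambda^\varepsilon$. The stationarity condition for $\lambda^\varepsilon$ is $\Psi(u^\varepsilon,P)=0$. Replacing $P$ by $P_n$ gives $\hat\lambda^\varepsilon$. We replace it by a different measure.

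Let $m:=n/2$. Independently of the data and of each other, draw a Poisson variable $\nu$ with mean $m$, and angles $\theta_1,\theta_2,\dots$ with density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Put

$$w_i:=2e^{\mathrm i\theta_i},\qquad\tilde P_n:=\frac1m\sum_{i\le\nu}w_i\delta_{Z_i}.$$

In the exponentially unlikely case $\nu>n$, put $\tilde P_n:=0$. Consider the convex set

$$\mathcal U:=\Big\{u\in\mathbb C^N:\ \sum_j|u_j|^k\le6R,\ \ \max_j|\mathrm{Im}\,u_j|\le r/k\Big\}.$$

**Definition.** If the equation $\Psi(u,\tilde P_n)=0$ has exactly one solution in $\mathcal U$, denote it by $\tilde u$. Otherwise put $\tilde u:=0$. The estimator is $\tilde\lambda:=\lambda(\tilde u)$.

Our bounds on the errors of coefficients and of linear functionals also hold for the real estimator $\mathrm{Re}\,\tilde\lambda$.

The weights satisfy $\mathbb Ew=1$ and $\mathbb Ew^l=0$ for all $l\ge2$. Hence

$$\mathbb E\phi(w)=\phi(0)+\phi'(0)\tag{2.1}$$

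for every $\phi$ holomorphic near the disc $\{|\zeta|\le2\}$. So, on average, one weighted observation affects a holomorphic statistic exactly linearly. As the observations are inserted one at a time, the solution of the equation therefore moves as a martingale. Only its fluctuations have to be controlled, and these do not depend on the conditioning of the dictionary.

### 2.3. The results

Let $\delta:=\kappa\sqrt{(\log N)/n}$, and suppose that (A1)–(A3) hold and that $\delta$ is small enough. Theorem 1 states that, for any fixed $B$, with high probability

$$|\tilde\lambda_j-\lambda_j^\varepsilon|\lesssim\delta\,\big(|\lambda^\varepsilon_j|\vee N^{-B}\big),\qquad j=1,\dots,N.$$

For $\varepsilon\le1$, Theorem 2 shows that the bias of $\tilde\lambda$ is exponentially small and that every functional $\Pi(gf_{\lambda^\varepsilon})$ with $\|g\|\le1$ is estimated at rate $n^{-1/2}$. Proposition 1 shows how to compute $\tilde\lambda$ by Newton's method.

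The lower bounds concern the quadratic loss.

- The relative error $\delta$ is optimal (Theorem 3). In particular, the factor $1/(p-1)$ in (1.2) cannot be removed.
- For the LASSO, with $n^{-1/2}\le\varepsilon\le c/\log^2n$, no method estimates linear functionals faster than $(n\varepsilon)^{-1/2}/\log n$ (Theorem 4). For $\varepsilon$ near $n^{-1/2}$, this is $n^{-1/4}$ up to logarithms. In this sense, $p>1$ has a real advantage.
- For $N=n$, $k\asymp\log n$ and $\varepsilon\le n^{-2/5}$, the solution $\hat\lambda^\varepsilon$ can have the wrong pattern even though $\delta\to0$ (Theorem 5).

All these statements are about $\lambda^\varepsilon$. They do not reduce the approximation error, and they do not imply fast excess risk rates for ill-conditioned dictionaries; for obstacles to such rates, see [18]. We make no attempt to obtain practical constants.

### 2.4. Earlier work

The comparison of empirical and true penalized solutions was continued in [7] for the entropy penalty and in [16] for the LASSO. Coordinatewise results for the LASSO rely on sparsity together with irrepresentability or incoherence [10, 19]. First order expansions and debiasing of penalized estimators [1, 2, 17] use sparsity with eigenvalue conditions, or a Gaussian design.

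Higher order bias reduction for smooth functionals is developed in [4, 8]. In particular, [4] reaches projection parameters in linear regression when $N\log^2n=o(n)$. We know of no earlier coordinatewise result under condition (1.2) for arbitrary dictionaries with $N\ge n$.

The use of imaginary noise to cancel bias comes from the theory of Gaussian measurement errors; see Stefanski and Cook [13] and Novick and Stefanski [12]. The fact that holomorphic maps preserve suitable complex martingales is classical for planar Brownian motion, and it underlies the theory of analytic and Hardy martingales [5]. Here (2.1) provides such a martingale for an arbitrary unknown distribution. The martingale is also what proves that a suitable complex solution *exists*. Theorem 4 uses the moment matching method of [3, 9].

## 3. Preliminary bounds

In Sections 3 and 4 we assume that, for some $A\ge1$ and a large enough constant $D$,

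$$D\kappa\sqrt{\frac{A\log N}n}\le1.\tag{3.1}$$

In particular, $N\ge n\ge D^2\kappa^2$ and $k\ge3$. Define

$$\mathcal B:=\{u\in\mathbb C^N:\|u-u^\varepsilon\|_{\ell_\infty}<r/k\},\qquad V(u):=\mathrm{diag}(ku_j^{k-1}),$$

$$\Lambda:=\{\lambda\in\mathbb C^N:\|\lambda\|_{\ell_1}\le6R,\ \|\mathrm{Im}\,\lambda\|_{\ell_1}\le17Rr\}.$$

**Lemma 1.** *We have $\mathcal B\subset\mathcal U$ and $\lambda(\mathcal U)\subset\Lambda$. For $u\in\mathcal U$, the diagonal entries of $V=V(u)$ satisfy*

$$\sum_j|V_j|\le17Rk,\qquad\mathrm{Re}\,V_j\ge\tfrac12|V_j|-N^{-4}.\tag{3.2}$$

*For $\lambda\in\Lambda$, the function $\varphi=\ell''\bullet f_\lambda$ satisfies*

$$|\varphi|\le K,\qquad\mathrm{Re}\,\varphi\ge\tau.\tag{3.3}$$

**Proof.** Since $N^{1/k}\le e$, Hölder's inequality gives $\sum_j|u_j^\varepsilon|^k=\|\lambda^\varepsilon\|_{\ell_1}\le eR$. For $u\in\mathcal B$, Minkowski's inequality gives $\sum_j|u_j|^k\le eR(1+er/k)^k\le6R$. Thus $\mathcal B\subset\mathcal U$.

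For $u\in\mathcal U$, Hölder's inequality gives $\sum_j|u_j|^{k-1}\le6eR\le17R$. This is the first bound in (3.2). It also shows that $\|\lambda(u)-\lambda(\mathrm{Re}\,u)\|_{\ell_1}\le17Rr$, so that $\lambda(u)\in\Lambda$.

If $|u_j|\ge e^{-7}$, then one of $\pm u_j$ has argument at most $\frac\pi2\cdot\frac{re^7}k\le\frac\pi{4k}$ in absolute value. Since $k-1$ is even, $|\arg V_j|\le\pi/4$. If $|u_j|<e^{-7}$, then $\frac32|V_j|\le e^{-6(k-1)}\le N^{-4}$. The second bound in (3.2) holds in both cases.

Finally, $|\mathrm{Im}f_\lambda|\le\tau/K\le1/2$ for $\lambda\in\Lambda$, so (3.3) follows from (A3) and $|\ell'''|\le K$. $\square$

Put $\eta:=1/(102R\kappa)$. The next lemma takes the place of all conditions on the dictionary. Below, $v^*$ denotes the conjugate transpose of $v$.

**Lemma 2.** *Let $V$ be a diagonal matrix satisfying (3.2). Let $H$ be a complex symmetric matrix such that $\max_{j,l}|H_{jl}-P(\varphi h_jh_l)|\le\eta$ for some $\varphi$ satisfying (3.3). Then $\mathcal J:=p\varepsilon I+HV$ is invertible. Moreover:*

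(a) *If $|v^*\beta|\le\|f_v\|+\eta\|v\|_{\ell_1}$ for all $v\in\mathbb C^N$, then the vector $\alpha$ defined by $\alpha^T:=\beta^TV\mathcal J^{-1}$ satisfies*

$$\|f_\alpha\|\le C,\qquad\|\alpha\|_{\ell_1}\le C\sqrt\kappa.\tag{3.4}$$

(b) *Every row of $p\varepsilon\mathcal J^{-1}$ satisfies (3.4).*

**Proof.** Let $b\in\{0,1\}$, and suppose that $(p\varepsilon I+VH)\alpha=bV\beta$, with $\beta$ as in (a). Put $s:=(b\beta-H\alpha)/(p\varepsilon)$. Then $\alpha=Vs$ and

$$\alpha^*H\alpha+p\varepsilon\sum_j\overline{V_j}\,|s_j|^2=b\,\alpha^*\beta.\tag{3.5}$$

By the assumption on $H$,

$$\mathrm{Re}\,\alpha^*H\alpha\ge\tau\|f_\alpha\|^2-\eta\|\alpha\|_{\ell_1}^2 .$$

The Cauchy–Schwarz inequality gives $\|\alpha\|_{\ell_1}^2\le17Rk\sum_j|V_j||s_j|^2$. Also, $\|\beta\|_{\ell_\infty}\le2$, so $p\varepsilon\|s\|_{\ell_\infty}\le2b+2K\|\alpha\|_{\ell_1}$. Hence, by (3.2),

$$p\varepsilon\sum_j\mathrm{Re}\,V_j\,|s_j|^2\ge\frac{\|\alpha\|_{\ell_1}^2}{34R\kappa}-\frac{8K^2}{\varepsilon N^3}\big(b+\|\alpha\|_{\ell_1}^2\big)\ge2\eta\|\alpha\|_{\ell_1}^2-\eta b.$$

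In the last step we used $8K^2/(\varepsilon N^3)\le\eta$, which follows from $1/\varepsilon\le\kappa$ and $N\ge D^2\kappa^2$. Taking real parts in (3.5), we get

$$\tau\|f_\alpha\|^2+\eta\|\alpha\|_{\ell_1}^2\le b\big(\|f_\alpha\|+\eta\|\alpha\|_{\ell_1}+\eta\big).$$

For $b=0$ this forces $\alpha=0$, so $\mathcal J^T=p\varepsilon I+VH$ is invertible. For $b=1$ it gives $\tau\|f_\alpha\|^2+\eta\|\alpha\|^2_{\ell_1}\le1/\tau+3\eta$, which proves (a).

For (b), write $p\varepsilon e_j^T\mathcal J^{-1}=e_j^T-(He_j)^TV\mathcal J^{-1}$, and apply (a) to $\beta=He_j/K$. $\square$

We equip complex measures with the total variation norm, and introduce the continuous seminorm

$$\|Q\|_*:=\sup_{\lambda\in\Lambda}\max_{j,l}\big|Q\big((\ell''\bullet f_\lambda)h_jh_l\big)\big|.$$

Suppose that $\|Q-P\|_*\le\eta$, and let $u,u'\in\mathcal U$. Then

$$\Psi(u,Q)-\Psi(u',Q)=(p\varepsilon I+HV)(u-u'),\qquad H=Q(\varphi hh^T).$$

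Here $V$ is the average of $V(\cdot)$ over the segment $[u',u]$, and $\varphi$ is the average of $\ell''\bullet f_\lambda$ over the segment $[\lambda(u'),\lambda(u)]$. Conditions (3.2) and (3.3) are preserved by averaging. So Lemma 2(b) gives

$$\|u-u'\|_{\ell_\infty}\le\frac{C\sqrt\kappa}\varepsilon\,\|\Psi(u,Q)-\Psi(u',Q)\|_{\ell_\infty}.\tag{3.6}$$

In particular, $\Psi(\cdot,Q)$ has at most one zero in $\mathcal U$.

Let $\mathcal O$ be the set of all $Q$ with $\|Q-P\|_*<\eta$ for which $\Psi(\cdot,Q)$ has a zero in $\mathcal B$. Denote this zero by $u(Q)$. The Jacobian $\mathcal J(u,Q):=\partial_u\Psi(u,Q)$ is invertible by Lemma 2. By the implicit function theorem and uniqueness, $\mathcal O$ is open and $u(\cdot)$ is holomorphic on $\mathcal O$.

Let $\Phi$ be an entire function on $\mathbb C^N$. For $u\in\mathcal B$ and $\|Q-P\|_*<\eta$, define

$$I_{u,Q}(x,y):=-\ell'\big(y,f_{\lambda(u)}(x)\big)\,\nabla\Phi(u)^T\mathcal J(u,Q)^{-1}h(x).$$

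For $Q\in\mathcal O$, put $I_Q:=I_{u(Q),Q}$. The derivative of $Q\mapsto\Phi(u(Q))$ in the direction of a measure $\mu$ is $\int I_Q\,d\mu$.

We call $\Phi$ *basic* if $\Phi(u)=p\varepsilon u_j$ for some $j$, or if $\Phi(u)=\Pi(gf_{\lambda(u)})$ for a real function $g$ with $\|g\|\le1$. For basic $\Phi$,

$$\|I_{u,Q}\|_{L_2(P)}\le C,\qquad\sup_z|I_{u,Q}(z)|\le C\sqrt\kappa.\tag{3.7}$$

This follows from Lemma 2(b) in the first case, and from Lemma 2(a) with $\beta=\Pi(gh)$ in the second.

Finally, consider the smaller open neighborhood of $P$,

$$\mathcal O':=\big\{Q\in\mathcal O:\ \|Q-P\|_*<\eta/2,\ \ \|u(Q)-u^\varepsilon\|_{\ell_\infty}<r/(2k)\big\}.$$

**Lemma 3.** *Let $Q$ belong to the closure of $\mathcal O'$, and let $z\in S\times T$. Then $Q+\zeta\delta_z\in\mathcal O$ for all $|\zeta|\le4/m$. If $\Phi$ is basic and $|w|\le2$, then*

$$\Big|\Phi\Big(u\big(Q+\tfrac wm\delta_z\big)\Big)-\Phi(u(Q))-\frac wmI_Q(z)\Big|\le\frac{C\kappa^2}{n^2}.\tag{3.8}$$

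**Proof.** Suppose that $Q_l\in\mathcal O$ converge to a measure $Q_\infty$ with $\|Q_\infty-P\|_*<\eta$, and that the points $u(Q_l)$ stay in a compact subset of $\mathcal B$. Any limit point of $u(Q_l)$ is a zero of $\Psi(\cdot,Q_\infty)$, so $Q_\infty\in\mathcal O$. In particular, $Q$ belongs to $\mathcal O$ and satisfies the non-strict versions of the inequalities defining $\mathcal O'$.

Let $|\zeta|\le\zeta_0:=c\kappa^{-3/2}$ with a small $c$, and consider the segment $Q+s\zeta\delta_z$, $0\le s\le1$. Since $\|\delta_z\|_*\le K$, its $\|\cdot\|_*$-distance from $P$ stays below $\eta$. As long as the segment remains in $\mathcal O$, (3.7) shows that each coordinate of $u$ moves by at most $C\zeta_0\sqrt\kappa/\varepsilon\le r/(4k)$. By the previous paragraph and the openness of $\mathcal O$, the whole segment lies in $\mathcal O$. Condition (3.1) ensures that $4/m\le\zeta_0$.

For basic $\Phi$, the function $\phi(\zeta):=\Phi(u(Q+\zeta\delta_z))$ is holomorphic, with $|\phi'|\le C\sqrt\kappa$ for $|\zeta|\le\zeta_0$. Cauchy's estimate gives $|\phi''|\le C\sqrt\kappa/\zeta_0\le C\kappa^2$ for $|\zeta|\le\zeta_0/2$. Now (3.8) is Taylor's formula. $\square$

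## 4. A martingale that connects the distribution to the sample

Extend the sample to an infinite i.i.d. sequence. Let $(\nu_t)$ be a Poisson process of rate $m$, independent of the sample and the weights, with $\nu_1=\nu$. Define

$$Q_t:=(1-t)P+\frac1m\sum_{i\le\nu_t}w_i\delta_{Z_i},\qquad0\le t\le1.$$

Then $Q_0=P$, and $Q_1=\tilde P_n$ whenever $\nu\le n$. We use the natural filtration of this marked Poisson process. Let

$$\sigma:=\inf\{t\le1:Q_t\notin\mathcal O'\},\qquad\inf\emptyset:=\infty.$$

For $0<t\le\sigma\wedge1$, the left limit $Q_{t-}$ belongs to the closure of $\mathcal O'$. By Lemma 3, $Q_{t\wedge\sigma}\in\mathcal O$ for all $t\le1$.

We shall use Bernstein's inequality for martingales (see [15, Lemma 2.1]). Suppose that a real martingale $M$ starts at 0, has jumps bounded by $a$, and has predictable variation $\langle M\rangle_1\le v$. Then

$$\mathbb P\Big\{\sup_{t\le1}|M_t|>\sqrt{2vs}+2as\Big\}\le2e^{-s},\qquad s>0.\tag{4.1}$$

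**Lemma 4.** *For every entire function $\Phi$, the process*

$$M_t:=\Phi(u(Q_{t\wedge\sigma}))-\Phi(u^\varepsilon)$$

*is a bounded martingale, equal to the compensated sum of its jumps. If $\Phi$ is basic, then $\mathbb E|M_1|^2\le C/n$ and*

$$\mathbb P\Big\{\sup_{t\le1}|M_t|>C\sqrt{s/n}\Big\}\le4e^{-s},\qquad0<s\le n/\kappa.$$

**Proof.** Put $\Delta(Q,z,w):=\Phi(u(Q+\frac wm\delta_z))-\Phi(u(Q))$, and let $T_i$ be the jump times of $(\nu_t)$. Between jumps, $dQ_t/dt=-P$. Hence

$$M_t=\sum_{T_i\le t\wedge\sigma}\Delta(Q_{T_i-},Z_i,w_i)-\int_0^{t\wedge\sigma}PI_{Q_s}\,ds.\tag{4.2}$$

For $Q$ in the closure of $\mathcal O'$, Lemma 3 shows that $w\mapsto\Delta(Q,z,w)$ is holomorphic near $\{|w|\le2\}$. By (2.1), its mean over $w$ is exactly $I_Q(z)/m$. Jumps occur at rate $m$, so the integral in (4.2) is the compensator of the sum. This proves the first claim.

If $\Phi$ is basic, then (3.8) and $\kappa^2\le n$ give

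$$|\Delta(Q,z,w)|\le\frac Cn\big(|I_Q(z)|+1\big).$$

By (3.7), the jumps are bounded by $C\sqrt\kappa/n$. The predictable variations of $\mathrm{Re}\,M$ and $\mathrm{Im}\,M$ are at most $m\cdot C/n^2\le C/n$. It remains to apply (4.1) to these two martingales. $\square$

## 5. Recovery of the pattern

**Theorem 1.** *Assume (A1)–(A3). There are constants $C,D$, depending only on $\ell$ and $R$, with the following property. If $A\ge1$ and (3.1) holds, then, with probability at least $1-N^{-A}$, the equation $\Psi(u,\tilde P_n)=0$ has exactly one solution in $\mathcal U$, and*

$$\|\tilde u-u^\varepsilon\|_{\ell_\infty}\le\frac C\varepsilon\sqrt{\frac{A\log N}n}.\tag{5.1}$$

*On the same event, for every $B\ge1$ such that $\delta_B:=De^B\kappa\sqrt{A(\log N)/n}\le1$,*

$$|\tilde\lambda_j-\lambda^\varepsilon_j|\le\delta_B\big(|\lambda_j^\varepsilon|\vee N^{-B}\big),\qquad j=1,\dots,N.\tag{5.2}$$

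**Proof.** Apply Lemma 4 to each of the functions $p\varepsilon u_j$, with $s=(A+3)\log N$. Combine this with Lemma 5 of the Appendix. We obtain an event $E$ of probability at least $1-N^{-A}$ on which $\nu\le n$ and

$$\sup_{t\le1}\|Q_t-P\|_*\le C\sqrt{\frac{A\log N}n},\qquad\sup_{t\le1}\|u(Q_{t\wedge\sigma})-u^\varepsilon\|_{\ell_\infty}\le\frac C\varepsilon\sqrt{\frac{A\log N}n}.\tag{5.3}$$

The constant $C$ does not depend on $D$. So, for large $D$, the right-hand sides are smaller than $\eta/2$ and $r/(2k)$, respectively.

Suppose that $E$ occurs and $\sigma\le1$. Then (5.3) shows that $Q_\sigma\in\mathcal O'$. This is impossible, because $\mathcal O'$ is open and $(Q_t)$ is right continuous. Hence $\sigma=\infty$ on $E$, and $\tilde P_n=Q_1\in\mathcal O'$. Together with (3.6) and (5.3), this proves existence, uniqueness and (5.1).

To prove (5.2), put $v:=|u_j^\varepsilon|\vee N^{-B/k}$, so that $v\ge e^{-B}$. If $D\ge2C$, then (5.1) gives $|\tilde u_j-u_j^\varepsilon|\le v\delta_B/(2k)$. By the binomial formula,

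$$|\tilde u_j^k-(u_j^\varepsilon)^k|\le v^k\Big[\Big(1+\frac{\delta_B}{2k}\Big)^k-1\Big]\le\delta_Bv^k.\qquad\square$$

If $\delta_B<1$, then $\mathrm{Re}\,\tilde\lambda_j$ has the correct sign whenever $|\lambda^\varepsilon_j|\ge N^{-B}$. Summing (5.2) over the complement of a set of $d$ indices shows that the whole sparsity function is recovered as well.

**Corollary 1.** *On the event of Theorem 1, if $\delta_B\le1$, then*

$$|\gamma_d(\tilde\lambda)-\gamma_d(\lambda^\varepsilon)|\le\delta_B\big(\gamma_d(\lambda^\varepsilon)+N^{1-B}\big),\qquad d=0,\dots,N.$$

For comparison, the corresponding bounds for $\hat\lambda^\varepsilon$ in [6, Theorem 6] have a factor 9 and an additive term of order $(d+\log N)(\log N)/(n\varepsilon)$. Their threshold for $\varepsilon$ also involves $d$ or a characteristic of the dictionary.

**Theorem 2.** *Assume (A1)–(A3), $\varepsilon\le1$, and (3.1) with $A=2$.*

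(i) *For every entire function $G$ on $\mathbb C^N$,*

$$|\mathbb EG(\tilde\lambda)-G(\lambda^\varepsilon)|\le2\exp\Big\{-\frac n{D^2\kappa^2}\Big\}\sup_{\|\lambda\|_{\ell_1}\le6R}|G(\lambda)|.$$

(ii) *For every real function $g$ with $\|g\|\le1$,*

$$\mathbb E\big|\Pi\big(g(f_{\tilde\lambda}-f_{\lambda^\varepsilon})\big)\big|^2\le C/n.$$

(iii) *Let $\Phi$ be basic. Let $\bar\Phi$ be the average of $\Phi(\tilde u)$ over $\nu$, the weights and all orderings of the sample. Then*

$$\mathbb E\big|\bar\Phi-\Phi(u^\varepsilon)-(P_n-P)I_P\big|^2\le\frac Cn\cdot\frac{\kappa^2\log N}n.$$

The function $I_P-PI_P$ is the usual influence function of $P\mapsto\Phi(u^\varepsilon)$. Thus, under (1.2), averaging removes the variance added by the randomization, to first order.

**Proof.** (i) By Lemma 4, $\mathbb EG(\lambda(u(Q_{1\wedge\sigma})))=G(\lambda^\varepsilon)$. On $E$ we have $u(Q_{1\wedge\sigma})=\tilde u$. It remains to take the largest $A$ allowed by (3.1).

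(ii) On $E$, the error equals the variable $M_1$ of Lemma 4. Outside $E$, it is bounded by $C$, and $\mathbb P(E^c)\le N^{-2}$.

(iii) Let $Q\in\mathcal O'$ and

$$\omega:=\frac kr\|u(Q)-u^\varepsilon\|_{\ell_\infty}\vee\frac1\eta\|Q-P\|_* .$$

Evaluate $I_{\cdot,\cdot}$ at the pair $\big(u^\varepsilon+\zeta(u(Q)-u^\varepsilon),\,P+\zeta(Q-P)\big)$. This gives an $L_2(P)$-valued holomorphic function on $\{|\zeta|<1/\omega\}$, which is bounded by $C$ in view of (3.7). Schwarz's lemma yields

$$\|I_Q-I_P\|_{L_2(P)}\le C\omega.$$

By (3.8), the martingale $M_t':=M_t-(Q_{t\wedge\sigma}-P)I_P$ has jumps of size at most $\frac2m|I_{Q_{t-}}-I_P|(z)+C\kappa^2/n^2$. Before time $\sigma$ we always have $\omega\le1$. On $E$, (5.3) gives $\omega^2\le C\kappa^2(\log N)/n$. Therefore

$$\mathbb E|M_1'|^2\le\frac Cn\Big(\frac{\kappa^2\log N}n+N^{-2}+\frac{\kappa^4}{n^2}\Big)\le\frac{C\kappa^2\log N}{n^2}.$$

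The variable $\Phi(\tilde u)-\Phi(u^\varepsilon)-(\tilde P_n-P)I_P$ equals $M_1'$ on $E$ and is bounded by $C\sqrt\kappa$ everywhere. So its second moment satisfies the same bound. Now average over $\nu$, the weights and the orderings. The average of $\tilde P_n$ is $(1-O(e^{-cn}))P_n$, and Jensen's inequality completes the proof. $\square$

**Remark.** Suppose that $\tilde\lambda$ is computed on $s$ independent samples of size $n$ and the results are averaged. By (i) and (ii), the bound in (ii) becomes $C/(sn)+Ce^{-n/(D\kappa)^2}$. Averaging thus keeps reducing the error for exponentially many samples.

**Proposition 1.** *Assume (A1)–(A3), $\varepsilon\le1$, and (3.1) with $2D$ in place of $D$. With probability at least $1-N^{-A}$, the vector $\tilde u$ can be computed to accuracy $2^{-s}$ using a number of arithmetic operations and evaluations of $\ell',\ell''$ that is polynomial in $N$ and $s$.*

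**Proof.** Let $\varepsilon_i:=\varepsilon(1+n^{-2})^i$ for $0\le i\le i_*$, where $i_*$ is the first index with $\varepsilon_{i_*}\ge n^2$. Then $i_*<n^3$, and (A2) holds for each $\varepsilon_i$. Apply the proof of Theorem 1 to each $\varepsilon_i$, with $A+3$ in place of $A$. With probability at least $1-N^{-A}$, each equation has a solution $\tilde u^{(i)}$ whose $r/(2k)$-neighborhood lies in $\mathcal U$, and (3.6) holds for each equation.

All norms below are those induced by $\ell_\infty$. On $\mathcal U$, the inverse Jacobian has norm at most $C\sqrt\kappa/\varepsilon_i$. The second derivative of $\Psi(\cdot,\tilde P_n)$ has norm at most $Ck^2$, because $\tilde P_n$ has total variation at most 4 and $\sum_j(|u_j|^{k-1}+|u_j|^{k-2})\le C$. Since $k\le\kappa\le\sqrt n$, a Newton step started within $cn^{-5/4}$ of $\tilde u^{(i)}$ at least halves the distance to it.

By (3.6), $\|\tilde u^{(i+1)}-\tilde u^{(i)}\|_{\ell_\infty}\le C\sqrt\kappa\,n^{-2}\le Cn^{-7/4}$. The equation itself gives $\|\tilde u^{(i_*)}\|_{\ell_\infty}\le Cn^{-2}$. So it suffices to start at 0, make one Newton step for each $i=i_*,\dots,0$, and then make $s$ further steps for $i=0$. $\square$

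## 6. Lower bounds

In this section, $T=\{-1,1\}$ and $\ell(y,v)=(y-v)^2/2$. All constants are numerical, $n$ is large enough, and estimators may be randomized. We no longer require $1/(p-1)$ to be an integer.

**Theorem 3.** *Let $n\le N\le e^n$, $p\in[1,2]$ and $0<\varepsilon\le1/8$. There is a dictionary with the following property. For every estimator $\check\lambda$, there is a distribution with $\|\lambda^\varepsilon\|_{\ell_1}\le1$ and $\min_j\lambda_j^\varepsilon\ge N^{-2}$ such that*

$$\mathbb P\bigg\{\max_j\Big|\frac{\check\lambda_j}{\lambda_j^\varepsilon}-1\Big|\ge c\Big(1\wedge\frac1{(p-1)\varepsilon}\sqrt{\frac{\log N}n}\Big)\bigg\}\ge\frac12 .$$

*For $p=1$, the minimum is understood to be 1.*

**Proof.** Let $S=\{-1,1\}^{N+1}$, with points $x=(x_0,\dots,x_N)$, and let $h_j(x)=x_j$ for $1\le j\le N$. For a small $c_0>0$, put

$$\delta:=1\wedge\frac{c_0}{(p-1)\varepsilon}\sqrt{\frac{\log N}n},\qquad t:=N^{-2},\qquad\beta:=2p\varepsilon t^{p-1},\qquad\Delta:=\frac\beta2\big((1+\delta)^{p-1}-1\big).$$

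Then $\beta\le1/2$ and $\Delta\le2\varepsilon(p-1)\delta\le2c_0\sqrt{(\log N)/n}$.

Under $\Pi$, let $x_0$ be a uniform sign. Given $x_0$, let the other coordinates be independent with mean $\beta x_0$. For $l=1,\dots,N$, let $\lambda^{(l)}:=t(\mathbf 1+\delta e_l)$, and define $P_l$ by

$$\mathbb E(Y\mid X=x)=f_{\lambda^{(l)}}(x)+\frac{x_0}2+\Delta\,\frac{x_l-\beta x_0}{1-\beta^2}.$$

The right-hand side is at most $3/4$ in absolute value. A direct computation gives

$$\mathbb E\big(Y-f_{\lambda^{(l)}}(X)\big)h_j(X)=\frac\beta2+\Delta I(j=l)=p\varepsilon(\lambda_j^{(l)})^{p-1}.$$

The Gram matrix is positive definite, so $\lambda^\varepsilon=\lambda^{(l)}$ under $P_l$.

Let $P_0$ be defined in the same way with $\delta=\Delta=0$. The regression functions of $P_l$ and $P_0$ differ by at most $t+2\Delta$. Hence, for small $c_0$,

$$n\,\mathrm{KL}(P_l,P_0)\le3n(t+2\Delta)^2\le\tfrac14\log N.$$

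By Fano's inequality, every rule for identifying $l$ fails with probability at least $1/2$ for some $l$. If all relative errors are smaller than $\delta/4$, then the largest coordinate of $\mathrm{Re}\,\check\lambda$ identifies $l$. $\square$

Theorem 3 involves small coefficients. The next result shows that, slightly beyond the threshold, even linear functionals of $f_{\lambda^\varepsilon}$ become much harder to estimate.

**Theorem 4.** *There are $c_0,c>0$ with the following property. Let $N\ge n$ and*

$$n^{-1/2}\le\varepsilon\le\frac{c_0}{\log^2n},\qquad0\le p-1\le\frac{c_0}{\varepsilon\sqrt n\,\log^2n}.$$

*There is a dictionary such that, for every estimator $\check\lambda$, there are a distribution with $\|\lambda^\varepsilon\|_{\ell_1}\le1$ and a function $g$ with $\|g\|\le1$ for which*

$$\mathbb E\big|\Pi\big(g(f_{\check\lambda}-f_{\lambda^\varepsilon})\big)\big|^2\ge\frac c{n\varepsilon\log^2n}.$$

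Suppose that $N$ is polynomial in $n$. Theorems 2(ii) and 4 then show that the squared error jumps from $O(1/n)$ to at least $1/(n\varepsilon)$ as $(p-1)\varepsilon\sqrt n$ decreases through 1, up to logarithmic factors.

**Proof.** Let $d:=\lfloor1/(4\varepsilon)\rfloor$ and $S=\{-1,1\}^d$. Let $h_j(x)=x_j$ for $j\le d$, and let the remaining functions be zero. For $\vartheta\in[-1,1]^d$, put $b_j:=\varepsilon+\vartheta_j/(2\sqrt n)$. Let $Y$ be a uniform sign, and let $Yh_1(X),\dots,Yh_d(X)$ be independent signs with means $b_j$, independent of $Y$.

The Gram matrix is $\Sigma=I+bb^T-\mathrm{diag}(b_j^2)$, and $\|\Sigma-I\|_{\rm op}\le\|b\|_{\ell_2}^2\le\varepsilon$.

Let $\psi(a)$ be the minimizer of $v\mapsto(v-a)^2/2+\varepsilon|v|^p$. The map $\psi$ is 1-Lipschitz and, acting coordinatewise,

$$\lambda^\varepsilon=\psi\big(b-(\Sigma-I)\lambda^\varepsilon\big).$$

For $0<a\le1$, we claim that

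$$|\psi(a)-(a-\varepsilon)_+|\le\frac1n+\varepsilon(p-1)\log n\le\frac{2c_0}{\sqrt n\log n}.$$

For $p=1$, the left-hand side vanishes. For $p>1$, the value $v=\psi(a)$ solves $v+p\varepsilon v^{p-1}=a$. If $v\ge1/n$, then $|pv^{p-1}-1|\le(p-1)\log n$. If $v<1/n$, then $a\le1/n+p\varepsilon$. The claim follows in both cases.

Consequently $\|\psi(b)\|_{\ell_2}\le\sqrt{d/n}$, $\|\lambda^\varepsilon\|_{\ell_2}\le2\sqrt{d/n}$ and $\|\lambda^\varepsilon-\psi(b)\|_{\ell_2}\le2\varepsilon\sqrt{d/n}$. Hence $\|\lambda^\varepsilon\|_{\ell_1}\le1$, and $\theta:=d^{-1/2}\sum_{j\le d}\lambda_j^\varepsilon$ satisfies

$$\Big|\sqrt{\frac nd}\,\theta-\frac1{2d}\sum_j(\vartheta_j)_+\Big|\le\frac{4c_0}{\log n}.\tag{6.1}$$

Let $L:=\lceil\log n\rceil$. There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $L$ moments and with $\int v_+\,d(\pi_1-\pi_0)\ge c_1/L$, where $c_1>0$ is numerical. This is the dual form of Bernstein's theorem on polynomial approximation of $|v|$; see [3, 9]. Draw the $\vartheta_j$ independently from $\pi_0$ or from $\pi_1$.

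Take $c_0$ small, so that $d/L^2$ is large. By (6.1) and Chebyshev's inequality, there are two half-lines at distance $c_1\sqrt{d/n}/(8L)$ that contain $\theta$ with probability at least $0.9$ under the respective priors.

It remains to compare the two laws of the data. Fix $j$ and put $\xi_i:=Y_ih_j(X_i)$. The likelihood ratio of $(\xi_1,\dots,\xi_n)$ with respect to the value $b_j=\varepsilon$ is

$$\prod_{i\le n}\big(1+(b_j-\varepsilon)\chi_i\big),\qquad\chi_i:=\frac{\xi_i}{1+\varepsilon\xi_i}.$$

Under the reference law, the $\chi_i$ are independent and centered, with variance at most 2. Expand the product in powers of $b_j-\varepsilon$. The terms are orthogonal, and those of degree at most $L$ agree under the two priors. So the squared $L_2$-distance between the two mixture densities is at most

$$\sum_{l>L}4(4n)^{-l}\binom nl2^l\le\frac4{L!}.$$

The coordinates are independent, so the total variation distance between the two laws of the data is at most $d/\sqrt{L!}\le0.1$.

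Therefore, for some $\vartheta$, the estimator $d^{-1/2}\sum_{j\le d}\check\lambda_j$ misses $\theta$ by at least $c\sqrt{d/n}/\log n$ with probability at least $1/3$. Its error equals $\Pi(f_a(f_{\check\lambda}-f_{\lambda^\varepsilon}))$, where $a:=d^{-1/2}\Sigma^{-1}\mathbf 1$. Since $\|f_a\|\le2$, we can take $g=f_a/2$. $\square$

Finally, we show that Theorem 1 is false for the usual empirical solution.

**Theorem 5.** *Let $N=n\to\infty$, and let $k=1/(p-1)$ be the smallest odd integer not smaller than $\log n$. Suppose that $\varepsilon\le n^{-2/5}$ and $(k/\varepsilon)\sqrt{(\log n)/n}\to0$. There are dictionaries and distributions with $\|\lambda^0\|_{\ell_1}\le1$, and an index $j_0$, such that*

$$\lambda^\varepsilon_{j_0}=0,\qquad\max_j|\lambda_j^\varepsilon|=\varepsilon/k,\qquad\mathbb P\big\{|\hat\lambda^\varepsilon_{j_0}|\ge ck\varepsilon\big\}\to1 .$$

**Proof.** Let $d\sim1/(50\varepsilon)$ be odd, and let $X$ be uniform on $\{-1,1\}^d$. Take $h_j(x)=x_j$ for $1\le j\le d$ and $h_0(x)=\mathrm{sign}(x_1+\dots+x_d)$, with $j_0=0$. The remaining functions are zero and will be ignored.

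The number $a:=\Pi(h_0h_j)$ does not depend on $j\ge1$, and $a\sqrt d\to\sqrt{2/\pi}$. The Gram matrix $\Sigma$ has eigenvalues $1$ and $1\pm a\sqrt d$, which are at least $1/6$ for large $n$.

Put $t:=\varepsilon/k$ and $\phi(v):=\mathrm{sign}(v)|v|^{1/k}$. Define

$$\lambda^*:=(0,t,\dots,t),\qquad\rho:=p\varepsilon\phi(\lambda^*),\qquad\lambda^0:=\lambda^*+\Sigma^{-1}\rho.$$

Then $\|\lambda^0\|_{\ell_1}\le20d\varepsilon\le1/2$. Let $\mathbb E(Y\mid X)=f_{\lambda^0}(X)$. The stationarity conditions give $\lambda^\varepsilon=\lambda^*$.

Write $\Delta:=\hat\lambda^\varepsilon-\lambda^*$, $\hat\Sigma:=P_n(hh^T)$ and $\zeta:=(P_n-P)((y-f_{\lambda^*})h)$. The empirical stationarity conditions read

$$\hat\Sigma\Delta+p\varepsilon\big(\phi(\lambda^*+\Delta)-\phi(\lambda^*)\big)=\zeta.\tag{6.2}$$

The matrix Bernstein inequality [14] gives $\|\hat\Sigma-\Sigma\|_{\rm op}=O_P(\sqrt{d(\log n)/n})$. Multiplying (6.2) by $\Delta$ and using the monotonicity of $\phi$, we get $\|\Delta\|_{\ell_2}=O_P(\|\zeta\|_{\ell_2})=O_P(\sqrt{d/n})$. Hence $q:=(\hat\Sigma-\Sigma)\Delta$ satisfies

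$$\|q\|_{\ell_2}=O_P\big(d\sqrt{\log n}/n\big)=o_P(\varepsilon).$$

Let $G$ be the inverse of $F(s):=s+p\varepsilon(\phi(t+s)-\phi(t))$. It is 1-Lipschitz, and $G(0)=0$. Equation (6.2) becomes

$$\Delta_j=G(\zeta_j-a\Delta_0-q_j)\quad(j\ge1),\qquad a\sum_{j\ge1}\Delta_j=\zeta_0-q_0-\Delta_0-p\varepsilon\phi(\Delta_0).$$

Since $a\sqrt d\le1$, $\zeta_0=O_P(n^{-1/2})$ and $\Delta_0=o_P(1)$, it follows that

$$a\sum_{j\ge1}G(\zeta_j)\le2|\Delta_0|+2\varepsilon+o_P(\varepsilon).\tag{6.3}$$

We now bound the left-hand side from below. For $|s|\le t/2$, we have $e^{-1}\le(t+s)^{1/k}\le1$, so that $1\le F'(s)\le5$ and $F''(s)\le-c/t$. Therefore

$$G(v)\ge G'(0)v+cv^2/t,\qquad|v|\le t/2.$$

By Hoeffding's inequality, $\max_j|\zeta_j|=O_P(\sqrt{(\log n)/n})=o_P(t)$. A variance computation gives $a\sum_{j\ge1}\zeta_j=O_P(n^{-1/2})$.

Next, $(\zeta_j)_{j\ge1}=n^{-1}\sum_i\xi_i$, where the $\xi_i$ are i.i.d. centered vectors with covariance at most $4I$. All their coordinates are at least $1/4$ in absolute value, because $|Y-f_{\lambda^*}(X)|\ge1/2$. Thus

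$$\sum_{j\ge1}\zeta_j^2\ge\frac d{16n}+\frac1{n^2}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle=\frac d{16n}+O_P\Big(\frac{\sqrt d}n\Big).$$

With probability tending to 1, the left-hand side of (6.3) is therefore at least

$$\frac{c\sqrt d}{nt}-\varepsilon\ \ge\ \frac{ck}{n\varepsilon^{3/2}}-\varepsilon\ \ge\ ck\varepsilon-\varepsilon,$$

where we used $\varepsilon\le n^{-2/5}$. Since $k\to\infty$, the claim follows from (6.3). $\square$

We do not prove that $\hat\lambda^\varepsilon$ has the correct pattern for all $\varepsilon$ somewhat larger than $n^{-2/5}$.

## Appendix. A bound on the weighted empirical process

**Lemma 5.** *Under (3.1), with probability at least $1-N^{-A}/2$, we have $\nu\le n$ and*

$$\sup_{t\le1}\|Q_t-P\|_*\le C\sqrt{\frac{A\log N}n}.$$

**Proof.** For $g=(\ell''\bullet f_\lambda)h_jh_l$, write

$$(Q_t-P)g=\frac1m\sum_{i\le\nu_t}\big(w_ig(Z_i)-Pg\big)+\Big(\frac{\nu_t}m-t\Big)Pg.$$

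By (4.1) and (3.1), with probability at least $1-N^{-A}/4$,

$$\sup_{t\le1}|\nu_t/m-t|\le C\sqrt{A(\log N)/n}\le1.$$

This bounds the second term and shows that $\nu\le n$.

For the first term, fix $n'\le n$, indices $j,l$, and $\varsigma\in\{\pm1,\pm\mathrm i\}$. Consider

$$W:=\sup_{\lambda\in\Lambda}\ \mathrm{Re}\Big[\varsigma\sum_{i\le n'}\big(w_ig(Z_i)-Pg\big)\Big].$$

The summands are i.i.d. and centered. We use the vector contraction inequality [11]. It states that, for real $L$-Lipschitz functions $\phi_i$ on a subset of $\mathbb R^2$ and independent Rademacher signs,

$$\mathbb E\sup_v\sum_i\epsilon_i\phi_i(v_i)\le\sqrt2L\,\mathbb E\sup_v\sum_i(\epsilon_{i1}v_{i1}+\epsilon_{i2}v_{i2}).$$

Given the data and the weights, the $i$th summand of $W$ is a $2K$-Lipschitz function of $f_\lambda(X_i)\in\mathbb C=\mathbb R^2$. Symmetrization and contraction give

$$\mathbb EW\le CKR\,\mathbb E\max_{s\le N}\Big|\sum_{i\le n'}\epsilon_ih_s(X_i)\Big|\le C\sqrt{n\log N}.$$

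Changing one pair $(Z_i,w_i)$ changes $W$ by at most $4K$. By the bounded difference inequality, $W\le C\sqrt{nA\log N}$ with probability at least $1-N^{-A-3}/16$. A union bound over the at most $4N^3$ choices of $(n',j,l,\varsigma)$ completes the proof. $\square$
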